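# The Complexity of Convex Adversarial Training for Two-Layer ReLU Networks: Quasi-Polynomial Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex adversarial training program of Bai, Gautam, and Sojoudi has a block of variables for every activation pattern of every perturbed data matrix. It therefore appears harder than standard convex training, which is NP-hard. We determine its actual complexity. For $n$ points in $[-1,1]^d$ and an $\ell_\infty$ perturbation radius $\epsilon$, the program can be solved globally in time $n^{O(\epsilon^{-2}\log d)}$. Under the exponential time hypothesis (ETH), this exponent is optimal, even for distinguishing an optimal value below $0.1$ from one above $0.99$. The problem becomes polynomial if the radius may shrink by a factor $1-\alpha$ and the objective may exceed that of the best network of path norm $W$ by $\eta$. A branching multiplicative-weights algorithm then takes $n\,d^{O(\epsilon^{-2}\log(W/(\alpha\eta)))}$ operations. We prove matching lower bounds for the dependence on $\alpha$, under ETH, and on $\eta$, under Gap-ETH. Finally, a related search solves the Euclidean furthest hyperplane problem with margin $\theta$ exactly in time $2^{O(1/\theta^2)}$ times a polynomial, improving the bound $n^{O(1/\theta^2)}$ of Karnin et al.

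## 1 Introduction

Training a sufficiently wide one-hidden-layer ReLU network with weight decay is equivalent to a convex program whose variables are indexed by activation patterns [16]. The number of patterns is exponential in the rank of the data, and the training problem is NP-hard [17].

Bai, Gautam, and Sojoudi [2], extending [1], derived a convex program for adversarial training. It requires every neuron to keep its activation throughout the perturbation box of each training point, and it upper-bounds the min-max objective. Its index set contains the patterns of all perturbed data matrices, and so is at least as large as that of standard training. Both [2] and the later work [10] solve it in practice over a random subset of the patterns.

However, the robust constraints can force a whole block of variables to vanish. We ask **how many blocks survive, and whether robustness makes convex training harder or easier.** The answer has two parts.

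- **At the exact radius, the problem is quasi-polynomial.** For fixed $\epsilon\le1/7$, it is not NP-hard unless NP has quasi-polynomial algorithms, and it is not polynomial unless ETH fails.
- **With slack in the radius and the objective, it is polynomial.** The degree of the polynomial is proportional to $\epsilon^{-2}$ times the number of digits of accuracy.

**Table 1.** Running times, up to polynomial factors. The lower bounds use an absolute constant $c>0$; their parameter ranges are given in Section 4.

| Task | Upper bound | Time that is ruled out |
|---|---|---|
| Exact radius, full pattern list [2] | exponential in the rank | |
| Exact radius, this work | $n^{O(\epsilon^{-2}\log d)}$ | $(nd)^{c\epsilon^{-2}\log(nd)}$ (ETH) |
| Radius slack $\alpha$ and objective slack $\eta$, this work | $d^{O(\epsilon^{-2}\log(W/(\alpha\eta)))}$ | $(nd)^{c\epsilon^{-2}\log(1/\alpha)}$ (ETH); $(nd)^{c\epsilon^{-2}\log(1/\eta)}$ (Gap-ETH) |

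The closest earlier results concern a single hyperplane. Mistake bounds [11] are a classical tool for counting large-margin labelings (see [18]), and our upper bound on the number of surviving blocks is an application of that idea. Karnin et al. [9] introduced the problem of finding the hyperplane through the origin that is furthest from unlabeled data. They gave an $n^{O(1/\theta^2)}$ algorithm and showed that an essentially exponential dependence on $1/\theta^2$ is needed unless SAT has subexponential algorithms.

Diakonikolas, Kane, and Manurangsi [5] learn one $\ell_\infty$-robust halfspace agnostically by guessing the updates of an online algorithm. Their exponent of $d$ is proportional to $(\alpha\epsilon)^{-2}$, and their Gap-ETH lower bound on it is $\epsilon^{-2+o(1)}$. We borrow the idea of guessing updates. In our problem, the neurons of an entire network must avoid every perturbation box. Giving the two possible guesses different costs reduces the factor $\alpha^{-2}$ to $\log(1/\alpha)$, and our lower bounds lose only a constant factor in the exponent.

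Our contributions are:

- the worst-case number of surviving blocks, and an exact algorithm (Section 2);
- a polynomial-time approximation scheme (Section 3);
- matching lower bounds for both algorithms (Section 4);
- an exact fixed-parameter algorithm for the furthest hyperplane problem (Section 5).

### 1.1 Notations

The data matrix $X$ has rows $x_1,\dots,x_n\in[-1,1]^d$, with $n,d\ge2$, and the labels are $y_k\in\{\pm1\}$. As in [2], a bias is represented by a column of ones. The radius is $\epsilon\in(0,1]$, the regularization strength is $\beta>0$, and all inputs are rational. We write $[n]=\{1,\dots,n\}$, $(t)_+=\max\{t,0\}$, $\mathbf 1$ for the all-ones vector, and $\mathbb I[\cdot]$ for the $0/1$ indicator. We set $\operatorname{sgn}(0)=1$ and
$$R:=4\epsilon^{-2}\ln(2d).$$
We repeatedly use the bound $\sum_{j\le D}\binom Tj\le(eT/D)^D$ for $0<D\le T$.

## 2 Stable Activation Patterns

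### 2.1 Prior Work – Convex Adversarial Training

Let $D_1,\dots,D_{\widehat P}$ be the diagonal $0/1$ matrices that record the activation patterns of all matrices within entrywise distance $\epsilon$ of $X$. For the hinge loss, the program of [2, Theorem 4.3] is
$$
\begin{aligned}
p^\star(\epsilon)=\min_{(v_i,w_i)}\ &\frac1n\sum_{k=1}^n\big(1-y_kx_k^\top g_k+\epsilon\|g_k\|_1\big)_++\beta\sum_{i=1}^{\widehat P}\big(\|v_i\|_2+\|w_i\|_2\big)\\
\text{s.t. }\ &(2D_i-I)Xv_i\ge\epsilon\|v_i\|_1,\qquad(2D_i-I)Xw_i\ge\epsilon\|w_i\|_1\quad\forall i,
\end{aligned}\tag{2.1}
$$
where $g_k=\sum_i(D_i)_{kk}(v_i-w_i)$.

Call a vector $u\ne0$ **$r$-stable** if $|x_k^\top u|\ge r\|u\|_1$ for all $k$. We then also call the pattern $\operatorname{sgn}(Xu)$ $r$-stable. A block of (2.1) can be nonzero exactly when its pattern is $\epsilon$-stable.

A network $f(x)=\sum_jo_j(x^\top u_j)_+$, with $o_j\in\{\pm1\}$, is $r$-stable if all its nonzero $u_j$ are. Its *path norm* is $\sum_j\|u_j\|_1$. Define
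$$
J_r(f)=\frac1n\sum_k\big(1-y_kx_k^\top g_k+r\|g_k\|_1\big)_++\beta\sum_j\|u_j\|_2,\qquad g_k=\sum_jo_j\,\mathbb I[x_k^\top u_j>0]\,u_j .
$$
Adding together neurons with the same pattern and output sign preserves stability and every $g_k$, and does not increase the regularizer. Hence $p^\star(\epsilon)$ is the minimum of $J_\epsilon$ over $\epsilon$-stable networks. We write $p^\star(\epsilon,W)$ for the minimum over those of path norm at most $W$. The two values agree when $W\ge\sqrt d/\beta$, because the zero network has objective $1$.

### 2.2 An Exact Algorithm

We use the standard multiplicative update. Its state is a probability vector $p=(p^+,p^-)\in\mathbb R^{2d}$, initially uniform, which represents the point $u=p^+-p^-$ of the $\ell_1$ unit ball. For $a\in[-1,1]^d$ and $\theta\in(0,1]$, define
$$\mathrm{Step}(a,\theta):\qquad p_i^\pm\leftarrow p_i^\pm\,\frac{1\pm\theta a_i/2}{1+\theta a^\top u/2}.$$
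The *cost* of this step is $\theta^2$. It is *valid* for a target $u^\star$ if $a^\top(u^\star-u)\ge\theta$.

**Lemma 2.1.** *If $\|u^\star\|_1\le1$, every sequence of steps valid for $u^\star$ has total cost at most $4\ln(2d)$.*

**Theorem 2.2.** *There are at most $\sum_{j\le R}\binom nj\le(n+1)^R$ $\epsilon$-stable patterns. Conversely, let $\epsilon\le1/7$ and $d\ge2^8$, and put*
$$N=\min\{n,\lfloor d^{1/8}/2\rfloor\},\qquad s=\lfloor\tfrac12\log_2d\rfloor\cdot\lfloor1/(48\epsilon^2)\rfloor .$$
*Then some data matrix has at least $\lfloor N/s\rfloor^s$ $\epsilon$-stable patterns.*

The proofs are in Appendices A.1 and A.2. The worst-case count is thus $n^{\Theta(\epsilon^{-2}\log d)}$ whenever $d\ge n^{\Omega(1)}$ and $R\le n^{o(1)}$.

**Corollary 2.3.** *A feasible point of (2.1) with objective at most $p^\star(\epsilon)+\eta$ can be found deterministically in time $n^{O(\epsilon^{-2}\log d)}$ times a polynomial in the input length and $\log(1/\eta)$.*

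The proof is in Appendix A.3. The reduction in size depends only on the constraints, so it also applies to the squared-loss and cross-entropy programs of [2].

Random sampling can miss all the surviving blocks. The sampler of [2, Section 4.3] draws $\operatorname{sgn}((X+\Delta)a)$, where $a$ is standard Gaussian and $\Delta$ either is zero or has independent uniform $\pm\epsilon$ entries.

**Proposition 2.4.** *Let $X$ be an $n\times n$ Hadamard matrix, let $y$ be one of its columns, and let $\epsilon<1$. Then $p^\star(\epsilon)\le2\beta/(1-\epsilon)$. However, with probability at least $1-P_s(n+1)^R(3/4)^n$, the zero network is the only feasible point of the program built from $P_s$ draws.*

The proof is also in Appendix A.3. For fixed $\epsilon$, sampling can therefore require exponentially many draws.

## 3 A Polynomial-Time Approximation Scheme

Let $\alpha,\eta\in(0,1/2]$ and $W\ge1$. An **$(\alpha,\eta)$-solution with budget $W$** is a $(1-\alpha)\epsilon$-stable network $f$ such that
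$$J_{(1-\alpha)\epsilon}(f)\le p^\star(\epsilon,W)+\eta .$$
Stability is required at every training point. The left side is therefore the true adversarial objective of $f$ at radius $(1-\alpha)\epsilon$.

### 3.1 Searching for One Neuron

Suppose the current hyperplane passes too close to $x_k$. A stable target has $x_k$ on one of its two sides, and we try both. If the current side is correct, the update makes little progress. If it is wrong, the update makes progress independent of $\alpha$. A successful path may thus be long, but it changes sides at most $R$ times.

**Algorithm 1: Branching search.** The inputs are signs $\pi$ on a subset $I\subseteq[n]$, a function $h(u)=c^\top u+\beta\|u\|_2$ with $c\in[-2,2]^d$, a threshold $\tau$, and a tolerance $\xi\in(0,1)$. Start from the uniform state and repeatedly apply the first applicable rule. Abandon a branch when its total cost exceeds $4\ln(2d)$.

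1. If $\pi_kx_k^\top u\le0$ for some $k\in I$, perform $\mathrm{Step}(\pi_kx_k,\epsilon)$.
2. If $h(u)>\tau+\xi$, take $a\in\partial h(u)$ and perform $\mathrm{Step}\big(-a/(2+\beta),\,\xi/(2+\beta)\big)$.
3. If $|x_k^\top u|<(1-\alpha)\epsilon$ for some $k$, take the first such $k$ and let $\sigma=\operatorname{sgn}(x_k^\top u)$. Explore both $\mathrm{Step}(\sigma x_k,\alpha\epsilon)$ and $\mathrm{Step}(-\sigma x_k,\epsilon)$.
4. Return $u$.

**Lemma 3.1.** *Any returned vector is $(1-\alpha)\epsilon$-stable, has signs $\pi$ on $I$, and satisfies $\|u\|_1\le1$ and $h(u)\le\tau+\xi$. A vector is returned whenever some $\epsilon$-stable $u^\star$ with $\|u^\star\|_1=1$ has signs $\pi$ on $I$ and $h(u^\star)\le\tau$. The search takes*
$$n\,(e/\alpha^2)^R\operatorname{poly}(d,1+\beta,1/\epsilon,1/\alpha,1/\xi)$$
*arithmetic operations.*

The proof is in Appendix A.4.

### 3.2 Training the Network

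As in conditional-gradient training of convex neural networks [3], we add one neuron at a time. Each neuron must nearly minimize a function that depends on its own activation pattern. We remove this dependence by guessing the signs on a random sample $I$ whose size does not depend on $n$. Algorithm 1 then enforces stability on the entire dataset.

**Theorem 3.2.** *A randomized algorithm finds, with probability at least $2/3$, an $(\alpha,\eta)$-solution with budget $W$ in*
$$n\cdot d^{\,O(\epsilon^{-2}\log(W/(\alpha\eta)))}$$
*arithmetic operations. The network has path norm at most $W$ and width $O(dW^2/\eta^2)$.*

The full algorithm and its analysis are in Appendix A.5. Square roots count as arithmetic operations.

## 4 Matching Lower Bounds

We use the randomized forms of two standard hypotheses.

- **ETH** [8]: for some $\delta>0$, 3-SAT on $M$ variables cannot be decided in time $2^{\delta M}\operatorname{poly}(M)$.
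- **Gap-ETH** [6, 13]: for some $\delta,\gamma>0$, time $2^{\delta M}\operatorname{poly}(M)$ does not suffice to distinguish satisfiable 3-CNF formulas with $M$ clauses from those in which every assignment violates more than $\gamma M$ clauses.

**Theorem 4.1.** *Under ETH there is $c>0$ such that, for every fixed $\epsilon\le1/7$:*

*(a) No algorithm distinguishes $p^\star(\epsilon)\le0.1$ from $p^\star(\epsilon)\ge0.99$ in time $O\big((nd)^{c\epsilon^{-2}\log(nd)}\big)$. This holds even with a bias column and $\beta=10^{-3}$.*

*(b) No algorithm decides whether an $\epsilon$-stable vector exists in that time.*

*(c) For every fixed $\alpha\le c$, no algorithm finds an $(\alpha,1/2)$-solution with budget $20$ in time $O\big((nd)^{c\epsilon^{-2}\log(1/\alpha)}\big)$.*

The proof is in Appendix A.6. It encodes $\Theta(\epsilon^{-2}\log d)$ choices in one neuron, each from an alphabet of size $\Theta(1/\alpha)$. Accuracy in the objective has a separate cost, which persists when the radius may be halved.

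**Theorem 4.2.** *Under Gap-ETH there is $c>0$ such that, for all fixed $\epsilon\le1/21$ and $\eta\le c$, no algorithm finds a $(1/2,\eta)$-solution with budget $1/\epsilon$ in time $O\big((nd)^{c\epsilon^{-2}\log(1/\eta)}\big)$.*

The proof is in Appendix A.7. Decreasing a slack or increasing the budget only makes the task harder. Consequently, for $\epsilon\le1/21$, $W=1/\epsilon$, and $\min\{\alpha,\eta\}\le\min\{c,\epsilon\}$, the optimal exponent under these hypotheses is
$$\Theta\big(\epsilon^{-2}\log(1/(\alpha\eta))\big).$$
Both theorems cover the radius $10/255$ used in the image experiments of [2].

## 5 Euclidean Perturbations

For $\ell_2$ perturbations, stability means $|x_k^\top u|\ge\epsilon\|u\|_2$ for all $k$ [2, Appendix E.3]. Suppose that $\|x_k\|_2\le1$. The perceptron mistake bound then replaces $R$ by $\epsilon^{-2}$ in the upper bound of Theorem 2.2, so the reduced program has polynomial size for fixed $\epsilon$.

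Deciding whether any block survives is the furthest hyperplane problem. In contrast with Theorem 4.1(b), it can be solved with no slack in the radius and no $\log n$ factor in the exponent.

**Theorem 5.1.** *Suppose that $\|x_k\|_2\le1$ for all $k$, and let $\theta=\max_{\|u\|_2=1}\min_k|x_k^\top u|$. A deterministic algorithm decides whether $\theta\ge\epsilon$, and if so finds an optimal hyperplane, in time $2^{O(1/\epsilon^2)}$ times a fixed polynomial in the input length.*

The proof is in Appendix A.8. Repeatedly halving $\epsilon$ gives time $2^{O(1/\theta^2)}$ times a polynomial, without knowledge of $\theta>0$.

## 6 Concluding Remarks

The constraints that make adversarial training convex also determine its complexity. They reduce the program to quasi-polynomial size, and satisfying them exactly requires quasi-polynomial time under ETH. Fixed slack in the radius and the objective gives polynomial time at any fixed path-norm budget, with an exponent that is optimal up to a constant factor.

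These results concern the convex program (2.1), and not the min-max problem that it upper-bounds. They are also asymptotic: the exponents are large at the radii used for image classification, and we make no claim of practical speed.

## Appendix A Proofs

### A.1 Proof of Lemma 2.1

Choose a probability vector $p^\star$ representing $u^\star$. The relative entropy $\mathrm{KL}(p^\star\|p)$ is nonnegative and is initially at most $\ln(2d)$. For $|t|\le1/2$ we have $t-t^2\le\ln(1+t)\le t$. A valid step therefore decreases the relative entropy by at least
$$\frac\theta2a^\top u^\star-\frac{\theta^2}4-\frac\theta2a^\top u\ge\frac{\theta^2}4 .$$
Summing over the steps proves the lemma. ∎

### A.2 Proof of Theorem 2.2

Let $\sigma$ be the pattern of an $\epsilon$-stable $u^\star$ with $\|u^\star\|_1=1$. Visit the points in order. Whenever $\operatorname{sgn}(x_k^\top u)\ne\sigma_k$, perform $\mathrm{Step}(\sigma_kx_k,\epsilon)$. These steps are valid, so there are at most $R$ of them. The set of indices at which they occur determines the whole run, and hence $\sigma$. This proves the upper bound.

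All our lower bounds use the next lemma. It is an explicit, blockwise counterpart of the inclusion theorems for random sign polytopes [12].

**Lemma A.1.** *Given a partition of $[N]$ into $L$ parts, one can construct $\phi_1,\dots,\phi_N\in\{\pm1\}^{d_0}$, with $d_0\le2^L(2N)^4$, in time $2^L\operatorname{poly}(N,L)$, such that the following holds. If the restriction of $z\in\mathbb R^N$ to each part has Euclidean norm at most $1/\sqrt3$, then some probability vector $u$ satisfies $\phi_i^\top u=z_i$ for all $i$.*

*Proof.* Let $H\subseteq\{\pm1\}^N$ be a four-wise independent multiset of size at most $(2N)^4$. To obtain one, evaluate all polynomials of degree at most three at $N$ points of a binary field of size at most $2N$, and keep one fixed bit of each value.

Index the coordinates by $(h,\tau)\in H\times\{\pm1\}^L$. For $i$ in part $l$, set $\phi_i(h,\tau)=\tau_lh_i$.

Fix $a\in\mathbb R^N$. Let $a_{(l)}$ be its restriction to part $l$, and let $S_l=\sum_{i\in\text{part }l}a_ih_i$ for a uniform $h\in H$. Then $\mathbb ES_l^2=\|a_{(l)}\|_2^2$ and $\mathbb ES_l^4\le3\|a_{(l)}\|_2^4$. Hölder's inequality gives $\mathbb E|S_l|\ge\|a_{(l)}\|_2/\sqrt3$. Thus
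$$\max_{h,\tau}\sum_ia_i\phi_i(h,\tau)=\max_h\sum_l|S_l|\ge\frac1{\sqrt3}\sum_l\|a_{(l)}\|_2\ge a^\top z .$$
Since $a$ is arbitrary, $z$ lies in the convex hull of the vectors $(\phi_i(h,\tau))_{i\in[N]}$. The convex coefficients form $u$. ∎

For the lower bound, let $L=\lfloor\frac12\log_2d\rfloor$ and $\kappa=\lfloor1/(48\epsilon^2)\rfloor$, so that $d_0\le d$. Form $s=L\kappa$ disjoint groups of $\lfloor N/s\rfloor$ indices. Place $\kappa$ groups in each part, and assign any remaining indices arbitrarily. Take $x_i=\phi_i/2-\epsilon\mathbf 1$.

Let $S$ contain one index from each group. Since $16\epsilon^2\kappa\le1/3$, some probability vector satisfies $\phi_i^\top u=4\epsilon\,\mathbb I[i\in S]$. Then $x_i^\top u$ equals $\epsilon$ on $S$ and $-\epsilon$ elsewhere. Distinct sets $S$ thus give distinct stable patterns. Pad the matrix with zero columns and repeated rows. ∎

### A.3 Proofs of Corollary 2.3 and Proposition 2.4

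**Corollary 2.3.** For $k=1,\dots,n$, list the stable patterns of the first $k$ rows by testing both extensions of each pattern on the previous list. Each test is the linear feasibility problem
$$\|u\|_1\le1,\qquad\sigma_jx_j^\top u\ge\epsilon\quad(j\le k).$$
By Theorem 2.2, every list has size at most $(n+1)^R$.

Delete all other blocks from (2.1), and restrict each remaining coordinate to $[-1/\beta,1/\beta]$. This preserves the optimal value. What remains is the minimization of an explicit Lipschitz convex function over a rational polytope, once absolute values are represented by auxiliary variables. The ellipsoid method [14], run in the affine hull of that polytope, gives the stated time. ∎

**Proposition 2.4.** Let $y$ be column $j$. The network $\big((e_j^\top x)_+-(-e_j^\top x)_+\big)/(1-\epsilon)$ is $\epsilon$-stable and has zero robust loss. This gives the bound on $p^\star(\epsilon)$.

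Since $XX^\top=nI$, the vector $\operatorname{sgn}(Xa)$ is uniform on $\{\pm1\}^n$. Given $a$, the entries of $\Delta a$ are independent and symmetric, so each changes the corresponding sign with probability at most $1/2$. A fixed pattern is therefore drawn with probability at most
$$2^{-n}\sum_j\binom nj2^{-j}=(3/4)^n.$$
A union bound over the draws and the stable patterns completes the proof. ∎

### A.4 Proof of Lemma 3.1

A returned vector lies in the $\ell_1$ unit ball and triggers none of rules 1–3. This gives its stated properties.

Suppose that the target $u^\star$ exists. Steps under rule 1 are valid because $\pi_kx_k^\top u^\star\ge\epsilon$. Steps under rule 2 are valid because $\|a\|_\infty\le2+\beta$ and
$$a^\top(u^\star-u)\le h(u^\star)-h(u)<-\xi .$$
Under rule 3, we have $0\le\sigma x_k^\top u<(1-\alpha)\epsilon$. The first branch is valid if $\sigma x_k^\top u^\star\ge\epsilon$, and the second is valid if $\sigma x_k^\top u^\star\le-\epsilon$. One of these cases holds.

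Some path therefore consists entirely of valid steps. By Lemma 2.1 it is never abandoned. Since step costs are bounded below, it ends by returning a vector.

Within the cost budget, a path applies rule 3 at most $R/\alpha^2$ times and takes the second branch at most $R$ times. There are at most $(R/\alpha^2+1)(e/\alpha^2)^R$ such sequences of choices. Each path has polynomially many steps, and each step takes $O(nd)$ operations. ∎

### A.5 Proof of Theorem 3.2

Put $\xi=\eta/(10W)$.

**Step 1: the sample.** Consider the subsets of $[n]$ on which two $(\epsilon/2)$-stable patterns disagree. By Theorem 2.2, this family has at most $(em/(4R))^{8R}$ traces on any $m\ge4R$ points. Its VC dimension is therefore $O(R)$.

The net theorem [7] states that, for a family of VC dimension $V$, a uniform sample of size $O(V\xi^{-1}\log(1/\xi))$ meets every member of density greater than $\xi$ with probability at least $2/3$. Draw such a sample $I$, and assume from now on that it has this property. Two $(\epsilon/2)$-stable patterns that agree on $I$ then differ at no more than $\xi n$ points.

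Replaying all possible mistake sets from Appendix A.2 on $I$ produces a list of $(1/\xi)^{O(R)}$ sign vectors. It contains the restriction of every $\epsilon$-stable pattern.

**Step 2: one neuron.** Given $z_1,\dots,z_n\in[-2,2]^d$, define
$$c(u)=\frac1n\sum_k\mathbb I[x_k^\top u>0]\,z_k,\qquad Q(u)=c(u)^\top u+\beta\|u\|_2 .$$
Let $Q^\star\le0$ be the infimum of $Q$ over zero and the $\epsilon$-stable vectors of unit $\ell_1$ norm. We find a vector $u$, either zero or $(1-\alpha)\epsilon$-stable, such that
$$\|u\|_1\le1,\qquad Q(u)\le Q^\star+6\xi.\tag{A.1}$$

If $\beta\ge2\sqrt d$, then $Q\ge0$ and we return zero. Otherwise, do the following for each $\pi$ on the list.

1. Run Algorithm 1 with $\tau=\infty$. If it returns nothing, discard $\pi$.
2. If it returns $u^\pi$, run it again with $c=c(u^\pi)$ for each $\tau\in\{0,-\xi,-2\xi,\dots\}\cap[-2,0]$.

Among zero and all the vectors found, return one with the smallest $Q$.

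To verify (A.1), let $u^\star$ be $\epsilon$-stable with unit $\ell_1$ norm. If $Q(u^\star)\ge-2\xi$, then zero is within $6\xi$ of it. Otherwise, let $\pi$ be its pattern on $I$. By Lemma 3.1, the first run returns some $u^\pi$. By Step 1, every $(\epsilon/2)$-stable $u$ in the unit ball with signs $\pi$ satisfies
$$\|c(u)-c(u^\pi)\|_\infty\le2\xi,\qquad\text{and hence}\qquad|Q(u)-h(u)|\le2\xi .$$
In particular, $h(u^\star)\in[-2,0)$, so some grid value satisfies $h(u^\star)\le\tau<h(u^\star)+\xi$. The corresponding run returns a vector with
$$Q(u)\le h(u)+2\xi\le h(u^\star)+4\xi\le Q(u^\star)+6\xi .$$

**Step 3: the network.** Let $Y=\{(t,\zeta):0\le t\le1,\ \|\zeta\|_\infty\le\epsilon t\}$. Then
$$\big(1-y_kx_k^\top g+\epsilon\|g\|_1\big)_+=\max_{(t,\zeta)\in Y}\ t+(\zeta-ty_kx_k)^\top g .$$
For $\lambda=(t_k,\zeta_k)_k\in Y^n$, put $z_k=\zeta_k-t_ky_kx_k\in[-2,2]^d$. Let $Q_o$ be the function of Step 2 formed with the vectors $oz_k$, for $o=\pm1$. We have $J_\epsilon(f)=\max_\lambda\Psi(f,\lambda)$, where
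$$\Psi(f,\lambda)=\frac1n\sum_kt_k+\sum_jQ_{o_j}(u_j).$$
The function $\Psi$ is affine in $\lambda$, and each $Q_o$ is positively homogeneous.

Run $T=\lceil9d/\xi^2\rceil$ rounds, starting at $\lambda^1=0$. In round $i$, apply Step 2 for both output signs, take the better neuron, and multiply it by $W$. Call this network $f_i$. If $f^\star$ attains $p^\star(\epsilon,W)$, then (A.1) and homogeneity give
$$\Psi(f_i,\lambda^i)\le\Psi(f^\star,\lambda^i)+6\xi W\le p^\star(\epsilon,W)+6\xi W .$$

Next, update each $(t_k,\zeta_k)$ by projected online gradient ascent on $Y$, using the gradient $(1-y_kx_k^\top g_k,\ g_k)$ associated with $f_i$. On a convex set of diameter at most $D$, with gradients of norm at most $G$, the step size $D/(G\sqrt T)$ gives average regret at most $DG/\sqrt T$ [19]. Here $D=3\sqrt d$ and $G=3W$ are valid bounds, so the average regret is at most $3\xi W$.

Let $f$ consist of the neurons of all the $f_i$, each divided by $T$. It is $(1-\alpha)\epsilon$-stable, has path norm at most $W$, and satisfies
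$$J_{(1-\alpha)\epsilon}(f)\le J_\epsilon(f)=\max_\lambda\frac1T\sum_i\Psi(f_i,\lambda)\le p^\star(\epsilon,W)+9\xi W .$$
The total work is $n(1/(\alpha\xi))^{O(R)}$, which absorbs all the polynomial factors and is the stated bound. ∎

### A.6 Proof of Theorem 4.1

In this proof and the next, a final coordinate $1$ is appended to every point. A neuron is then a pair $(u,b)$, with preactivation $x^\top u+b$.

To *add a segment* means to add its endpoints, together with intermediate points at $\ell_\infty$ spacing at most $\epsilon/2$. An $(\epsilon/2)$-stable neuron has constant sign on an added segment. Indeed, a sign change between consecutive points would require a jump of at least $\epsilon\|(u,b)\|_1$.

**Construction.** We group the variables, as is usual for problems with limited nondeterminism [15]. Let $\kappa=\lfloor1/(48\epsilon^2)\rfloor\ge1/(96\epsilon^2)$. Take a 3-CNF formula on $M\le L\kappa B$ variables, where $L$ and $B$ are chosen below. After adding unused variables, divide them into $L\kappa$ groups of size $B$. Put $q=2^B$.

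Introduce one index for each pair consisting of a group and an assignment to that group. There are $N=L\kappa q$ indices. Apply Lemma A.1 with $\kappa$ groups per part. For each clause, let $A$ be the set of indices whose partial assignments make one of its literals true. Then $1\le|A|\le3q$.

The *auxiliary points*, all labeled $+1$, are:

1. the segments from $\epsilon\mathbf 1$ to $\mathbf 1$ and from $-\epsilon\mathbf 1$ to $-\mathbf 1$;
2. the point $\phi_i/2-\epsilon\mathbf 1$, for each $i$;
3. the segment from $\epsilon\mathbf 1$ to $2\epsilon\mathbf 1-(\phi_i+\phi_{i'})/4$, for distinct $i,i'$ in the same group;
4. the segment from $\epsilon\mathbf 1$ to $\epsilon\mathbf 1+|A|^{-1}\big(\sum_{i\in A}\phi_i/4-\epsilon\mathbf 1\big)$, for each clause.

The *main points* are $\pm\mathbf 1$ with label $+1$ and $\pm\epsilon\mathbf 1$ with label $-1$. Repeat these four equally often, until the auxiliary points form at most $1/200$ of the data. All points lie in the unit cube. Set $\beta=10^{-3}$.

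**Satisfiable formulas.** Let $z\in\{0,1\}^N$ encode a satisfying assignment, with one nonzero entry per group. Lemma A.1 gives a probability vector $u$ with $\phi_i^\top u=4\epsilon z_i$.

The preactivation of $(u,0)$ has absolute value at least $\epsilon$ in items 1 and 2. At the far endpoints in items 3 and 4, it equals
$$\epsilon(2-z_i-z_{i'})\ge\epsilon\qquad\text{and}\qquad\epsilon+\frac{\epsilon}{|A|}\Big(\sum_{i\in A}z_i-1\Big)\ge\epsilon .$$
Thus $\pm(u,0)$ are $\epsilon$-stable. So is the constant neuron $(0,1)$.

The network $f(x)=8(x^\top u)_++8(-x^\top u)_+-4$ has path norm $20$, and $\|g_k\|_1=12$ for all $k$. Its robust margins at the main points are $4-12\epsilon$ and $4-20\epsilon$, both at least $1$. Its loss at any auxiliary point is at most $15$. Therefore
$$p^\star(\epsilon)\le p^\star(\epsilon,20)\le15/200+20\beta<0.1 .$$

**Unsatisfiable formulas.** Let $0\le\alpha\le1/(16q)$. We claim that every $(1-\alpha)\epsilon$-stable neuron has the same sign at $\epsilon\mathbf 1$ and $-\epsilon\mathbf 1$.

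Suppose otherwise. Normalize so that $\|(u,b)\|_1=1$ and the sign at $\epsilon\mathbf 1$ is positive. Put $t=\mathbf 1^\top u$ and $z_i=\phi_i^\top u/(4\epsilon)$. From $\epsilon t\pm b\ge(1-\alpha)\epsilon$ and $t\le1$, we obtain
$$1-\alpha\le t\le1,\qquad|b|\le\alpha\epsilon .$$

Item 2 gives $|2z_i-t|\ge1-2\alpha$. Hence either $z_i\le\alpha$ or $z_i\ge1-3\alpha/2$. In the second case, call $i$ *selected*.

The neuron is positive on the segments of items 3 and 4. Item 3 gives $z_i+z_{i'}\le1+2\alpha$, so each group has at most one selected index. Item 4 gives
$$\sum_{i\in A}z_i\ge1-\alpha-2\alpha|A|>\alpha|A|,$$
where the last inequality holds because $\alpha(1+3|A|)\le10q\alpha<1$. Every clause set thus contains a selected index. The selected partial assignments are consistent and satisfy the formula, a contradiction.

By the claim and item 1, every $(1-\alpha)\epsilon$-stable network is affine on the line segment from $-\mathbf 1$ to $\mathbf 1$. Hence
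$$f(\mathbf 1)+f(-\mathbf 1)=f(\epsilon\mathbf 1)+f(-\epsilon\mathbf 1).$$
Each robust loss is at least $1-yf(x)$, so the four main losses sum to at least $4$. It follows that $J_{(1-\alpha)\epsilon}(f)\ge0.99$.

**Parameters.** For (a), take $B=L=\lceil\sqrt{M/\kappa}\rceil$. For large $M$, both $nd$ and the construction time are $2^{O(L)}$, with an absolute implied constant. The running time in (a) is then $2^{O(c\kappa L^2)}=2^{O(cM)}$. This contradicts ETH if $c$ is small.

For (b), use the same instance without the bias column. Every stable vector now has opposite signs at $\pm\epsilon\mathbf 1$. The arguments above, with $b=0$, show that one exists exactly when the formula is satisfiable.

For (c), take $B=\lfloor\log_2(1/(16\alpha))\rfloor$ and $L=\lceil M/(\kappa B)\rceil$. Both $nd$ and the construction time are at most $2^L\operatorname{poly}(M)$. An $(\alpha,1/2)$-solution has objective at most $0.6$ if the formula is satisfiable, and at least $0.99$ otherwise. We would thus decide 3-SAT in time
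$$\big(2^{M/B}+2^{O(cM)}\big)\operatorname{poly}(M).$$
Since $\alpha\le c$, both exponents are below $\delta M$ for small $c$. ∎

### A.7 Proof of Theorem 4.2

**A graph.** We use the random clause-grouping construction familiar from [4]. Given a Gap-ETH instance with $M$ clauses, set
$$C=36/\gamma,\qquad B=\lfloor\log_7(1/(32\eta))\rfloor,\qquad\kappa=\lfloor1/(432\epsilon^2)\rfloor,\qquad L=\lceil CM/(\kappa B)\rceil,\qquad s=L\kappa .$$
We have $\kappa\ge1$, and $B\ge C$ when $c$ is small.

Form $s$ groups, each of $B$ independent uniform clauses. Create a vertex for each group and each assignment to its variables that satisfies its clauses. Join two vertices if they belong to the same group or are inconsistent. There are $N\le7^Bs$ vertices. If some group has none, reject the formula.

A satisfying assignment gives an independent set with one vertex per group. Conversely, the probability that some collection of more than $s/9$ groups misses more than $\gamma M$ clauses is at most
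$$2^{s+M}e^{-\gamma Bs/9}\le e^{-\gamma Bs/18}\le e^{-2M}.$$
Outside this event, a negative instance has no independent set larger than $s/9$.

**The data.** Apply Lemma A.1 with $\kappa$ groups per part. Repeat every coordinate $\lceil\epsilon^{-2}\rceil$ times. By spreading mass equally over the copies, the probability vectors of that lemma can be chosen with $\|u\|_2\le\epsilon$.

The auxiliary points form the segments from the origin to $-\phi_i$ and to $\phi_i/2$ for every vertex $i$, and to $(\phi_i+\phi_{i'})/2$ for every edge $\{i,i'\}$. Include each auxiliary point once with each label. Their average loss is then at least $1$ for every network.

For each $i$, the main points are $\pm\phi_i$ with label $+1$ and two copies of the origin with label $-1$. Repeat the main points equally often, until they form a fraction $\omega\ge1/2$ of the data. Set $\beta=\omega s/(36N)$.

**Satisfiable formulas.** Let $S$ be an independent set with one vertex per group. Since $144\epsilon^2\kappa\le1/3$, there is a probability vector $u$ with $\|u\|_2\le\epsilon$ and $\phi_i^\top u=12\epsilon\,\mathbb I[i\in S]$.

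The neuron $(u,-8\epsilon)$ has $\ell_1$ norm at most $2$ and Euclidean norm at most $9\epsilon$. Its preactivation is $4\epsilon$ at $\phi_i$ for $i\in S$, and at most $-2\epsilon$ at every other data point. It is therefore $\epsilon$-stable.

Multiply it by $1/(2\epsilon)$. The robust loss is now zero where the neuron is active and $1$ elsewhere. Hence
$$p^\star(\epsilon,1/\epsilon)\le1-\frac{\omega s}{4N}+\frac92\beta=1-\frac{\omega s}{8N}\le1-\frac1{16\cdot7^B}\le1-2\eta .$$

**Negative instances.** For an $(\epsilon/2)$-stable neuron $(u,b)$, define
$$S_i=(\phi_i^\top u+b)_++(-\phi_i^\top u+b)_+-2(b)_+ .$$
The origin is a data point, so $b\ne0$. Negating $(u,b)$ leaves $S_i$ unchanged, so we may assume $b<0$. The added segments give
$$-\phi_i^\top u<|b|,\qquad\phi_i^\top u<2|b|,\qquad(\phi_i+\phi_{i'})^\top u<2|b|\ \text{ on edges}.$$
Thus $S_i=(\phi_i^\top u-|b|)_+\in[0,|b|]$, and the indices with $S_i>0$ form an independent set. It follows that $\sum_i|S_i|\le(s/9)\|(u,b)\|_2$.

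For any $(\epsilon/2)$-stable network $f$, the average loss on the main points is therefore at least
$$1-\frac1{4N}\sum_i\big(f(\phi_i)+f(-\phi_i)-2f(0)\big)\ge1-\frac s{36N}\sum_j\|(u_j,b_j)\|_2 .$$
Adding the auxiliary loss and the regularizer gives $J_{\epsilon/2}(f)\ge1$.

A $(1/2,\eta)$-solution thus distinguishes the two cases. Both $nd$ and the construction time are at most $2^L\operatorname{poly}(M)$. The claimed algorithm would give total time $\big(2^{CM/B}+2^{O(cCM)}\big)\operatorname{poly}(M)$, which contradicts Gap-ETH for small $c$. ∎

### A.8 Proof of Theorem 5.1

The problem is equivalent to minimizing $\|w\|_2^2$ subject to $|x_k^\top w|\ge1$ for all $k$. Its optimal value is $\theta^{-2}$. Put $K=\epsilon^{-2}$.

**The search tree.** A node consists of a set of constraints $\sigma_kx_k^\top w\ge1$, empty at the root. Compute their minimum-norm solution $w$. This is a convex quadratic program and can be solved exactly in polynomial time. Discard the node if it is infeasible or if $\|w\|_2^2>K$.

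Otherwise, choose the first $k$ minimizing $|x_k^\top w|$, and call $a=1-|x_k^\top w|$ the *violation*. If $a\le0$, record $w$ and end the branch. If $a>0$, create two children by constraining $x_k$ with each sign. The child whose sign is opposite to $\operatorname{sgn}(x_k^\top w)$ is called a *flip*. Each step constrains a new point, so the depth is at most $n$.

A branching node is in *phase* $j\ge0$ if the smallest violation on its path, including its own, lies in $(2^{-j-1},2^{-j}]$. We explore only paths that, from nodes of each phase $j$, take
$$\text{at most }2^{j+3}K\text{ steps, of which at most }2^{1-j}K\text{ are flips.}\tag{A.2}$$
Return a shortest recorded vector. If none is recorded, report $\theta<\epsilon$.

**Correctness.** Any recorded vector certifies $\theta\ge\epsilon$. Conversely, suppose that an optimal $w^\star$ has $\|w^\star\|_2^2\le K$, and follow the path whose signs agree with $w^\star$. Along it, $\|w\|_2\le\|w^\star\|_2$.

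For a child $w'$ of $w$, the minimum-norm property gives
$$\|w'\|_2^2-\|w\|_2^2\ge\|w'-w\|_2^2\ge|x_k^\top(w'-w)|^2 .$$
The increase is at least $a^2$ at every step, and at least $1$ at a flip.

If $0<a<1$, then $w/(1-a)$ satisfies all the original constraints. Hence $\|w\|_2\ge(1-a)\|w^\star\|_2$, which also holds when $a=1$. Therefore
$$\|w^\star\|_2^2-\|w\|_2^2\le2aK .$$
At the first node of phase $j$, the total remaining increase is thus at most $2^{1-j}K$. Each step in that phase contributes more than $4^{-j-1}$, and each flip contributes at least $1$. The path therefore satisfies (A.2). It ends at a feasible vector no longer than $w^\star$, which is optimal.

**Running time.** A maximal explored path is determined by the positions of its flips within each phase. By (A.2), the number of such paths is at most
$$\prod_{j\ge0}\big(e\,4^{j+1}\big)^{2^{1-j}K}=2^{O(K)},$$
because $\sum_j(j+1)2^{-j}$ converges. Each path requires $O(n)$ quadratic programs. ∎
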